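\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\def\nec#1#2{[#1]#2}
\def\poss#1#2{\langle#1\rangle#2}
\def\pr#1#2#3{#1\xrightarrow{#3}#2}
\def\pf#1#2{#1:#2}
\def\VC{\textbf{VC}}
\def\VCS{\textbf{VCS}}
\def\CK{\textbf{CK}}
\def\PSPACE{\mathrm{PSPACE}}
\def\NP{\mathrm{NP}}
\def\NPpoly{\mathrm{NP/poly}}
\def\Cl{\mathit{Cl}}
\def\Col{\mathit{Col}}
\def\lif{\mathbin{\supset}}
\let\phi\varphi
\let\sat\vDash

\title{The Length of Non-Analytic Tableaux for Chellas's \CK,
  Lewis's \VC, and Stalnaker's \VCS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Zach has given tableau calculi with cut for the conditional logics
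  \CK, \VC, and \VCS. We show that \CK-tableaux, even with
  unrestricted cuts, must sometimes be exponentially longer than
  axiomatic derivations. We then classify the consistent extensions of
  \VC{} by finitely many first-degree axioms according to the length
  of their tableaux, counting any propositional inference as one
  step. If arbitrarily many worlds may be tied in closeness, as in
  \VC, some theorems need exponential length. If ties are bounded, as
  in \VCS, then, apart from two degenerate logics, polynomial length
  suffices for all theorems iff $\PSPACE\subseteq\NPpoly$. We also
  show that conditional excluded middle gives an exponential speed-up
  on a fragment in which it yields no new theorems.
\end{abstract}

\section{Introduction}

\citet{Zach2018} extended the tableaux of \citet{Priest2008} to the
conditional logic \CK{} of \citet{Chellas1975}, to the logic of
counterfactuals \VC{} of \citet{Lewis1973}, and to Stalnaker's logic
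\VCS, which adds conditional excluded middle to \VC. He proved
completeness by using cut to translate derivations in the axiomatic
systems of Chellas and \citet{Segerberg1989} into tableaux, and he
suggested that further conditions on the models can be treated in the
same way. Cut makes these calculi non-analytic. In return, one may
hope that it makes proofs short. We determine how far this is so.

For \CK, Zach's translation is exponential, and we show that every
translation must be. There are formulas of size $O(n)$, derivable in
$n+1$ lines, whose shortest \CK-tableaux have length $\Theta(2^n)$.

Our main result, Theorem~\ref{main}, covers every consistent extension
of \VC{} by finitely many axiom schemata without nested
conditionals. To separate the cost of conditional reasoning from that
of classical reasoning, it counts any propositional inference as a
single step. There are three cases. If the logic allows arbitrarily
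many worlds to be equally close, some theorems require tableaux of
length $2^{N^{\Omega(1)}}$, where $N$ is the size of the theorem. If
ties are bounded but a world may have two alternatives besides itself,
all theorems have tableaux of polynomial length iff
$\PSPACE\subseteq\NPpoly$. The two remaining logics have tableaux of
polynomial length outright. Moreover, the hard formulas of the first
case have polynomial-size proofs, with the ordinary propositional
rules, as soon as ties are bounded. They involve only the defined
modalities $\Box$ and $\Diamond$, on which \VC{} and \VCS{} agree. So
the dispute between Lewis and Stalnaker over ties makes an exponential
difference to proofs even where it makes no difference to theorems.

Lower bounds in the presence of cut are known for other non-classical
logics. \citet{Hrubes2007,Hrubes2009} proved them for modal logics by
monotone interpolation, \citet{Jerabek2009} extended them to transitive
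logics of unbounded branching, and \citet{Tabatabai2026} to linear
logics. Our first case uses Hrube\v s's formulas and his closure
argument, and for \VC{} itself it should be regarded as an adaptation
of his theorem. The work closest to our second case is that of
\citet{Jerabek2023}, who extracts disjoint NP pairs from proofs in
transitive logics of bounded branching and obtains conditional
separations. He points out that no sharp boundary for the
unconditional bounds is known in that setting. We obtain one for the
first-degree extensions of \VC. It is not a bound on branching, since
worlds have arbitrarily many alternatives in both \VC{} and \VCS. An
equivalence of a similar kind to ours, for quantified Boolean
formulas, is due to \citet{Beyersdorff2016}. We know of no earlier
lower bounds for conditional calculi with cut.

\section{Syntax and Semantics}

Formulas are built from variables and $\bot$ by $\lnot$, $\land$,
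$\lor$, $\lif$, and the conditional $\nec\phi\psi$. We abbreviate
$\lnot\bot$ by $\top$, $\lnot\nec\phi{\lnot\psi}$ by $\poss\phi\psi$,
$\nec{\lnot\phi}\bot$ by $\Box\phi$, and $\lnot\nec\phi\bot$ by
$\Diamond\phi$, and we define $\equiv$ as usual. The \emph{depth} of a
formula is the maximal nesting of conditionals in it, in antecedents
or consequents. Formulas of depth at most~1 are \emph{first-degree}.

The nodes of a tableau carry prefixed formulas $\pf i\phi$ or
\emph{edges} $\pr ij\phi$, read ``$j$ is $\phi$-accessible from $i$.''
A branch is closed if it contains $\pf i\bot$, or both $\pf i\phi$ and
$\pf i{\lnot\phi}$. A \CK-tableau uses the usual rules for the
propositional connectives at each index~$i$, and the first four rules
of Table~\ref{rules}. A \VC-tableau may also use R1--6. (Zach's rules
for $\poss\phi\psi$ abbreviate two steps each.) A \emph{proof} of
$\phi$ is a closed tableau with the assumption
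$\pf1{\lnot\phi}$. Its \emph{length} is the number of its nodes, and
its \emph{size} is the number of its symbols.

\begin{table}
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
 & \text{Premises} & \text{Conclusions}\\ \hline\hline
\Box & \pf i{\nec\alpha\beta},\ \pr ij\alpha & \pf j\beta\\
\lnot\Box & \pf i{\lnot\nec\alpha\beta}
  & \pr ij\alpha,\ \pf j{\lnot\beta}\quad(j\text{ new})\\
\text{cut} & & \pf i\alpha \ \mid\ \pf i{\lnot\alpha}\\
\text{ea} & \pr ij\alpha
  & \pf k{\lnot\alpha},\ \pf k\beta \ \mid\
    \pf k\alpha,\ \pf k{\lnot\beta} \ \mid\ \pr ij\beta\\
 & & (k\text{ new})\\ \hline
\text{R1} & \pr ij\alpha & \pf j\alpha\\
\text{R2} & \pr ij\alpha,\ \pf j\beta & \pr ik\beta\quad(k\text{ new})\\
\text{R3} & \pf i\alpha,\ \pf j{\lnot\alpha},\ \pr ij\top & \pf j\alpha\\
\text{R4} & & \pr ii\top\\
\text{R5} & \pr ij\alpha,\ \pf j\beta & \pr ij{\alpha\land\beta}\\
\text{R6} & \pr ij\alpha,\ \pf j\beta,\ \pr ik{\alpha\land\beta}
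  & \pf k\beta,\ \pr ik\alpha\\ \hline
\end{array}
\]
\caption{Zach's rules. Bars separate branches, and $i$ must already
  occur on the branch.}\label{rules}
\end{table}

\begin{defn}
  A \emph{system} $L$ is given by a finite set of first-degree
  formulas, its \emph{axioms}. An \emph{$L$-tableau} may use the rules
  for \VC{} and the rule
  \begin{description}
  \item[ax:] add $\pf i\sigma$, where $\sigma$ is a substitution
    instance of an axiom.
  \end{description}
  An \emph{$L^+$-tableau} may in addition use the rule
  \begin{description}
  \item[taut:] add $\pf i\psi$, where $\psi$ is a tautological
    consequence of the formulas with index~$i$ on the branch.
  \end{description}
  In both rules, $i$ must occur on the branch. A \emph{theorem} is a
  formula with an $L$-proof. $L$ \emph{has short tableaux} if every
  theorem has an $L^+$-proof whose length is polynomial in the size of
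  the theorem.
\end{defn}

Given cut, taut yields no new theorems. We assume throughout that $L$
is consistent, i.e., that $\bot$ is not a theorem. Constants in
asymptotic bounds may depend on~$L$.

\VC{} is the system with no axioms, and \VCS{} is the system with the
axiom $\nec pq\lor\nec p{\lnot q}$. Zach uses instead a rule cem, which
infers $\pf k\beta$ from $\pr ij\alpha$, $\pr ik\alpha$, and
$\pf j\beta$, and he derives the axiom from it. Conversely, given these
premises, we may add $\pf i{\nec\alpha\beta\lor\nec\alpha{\lnot\beta}}$
and branch. The $\Box$ rule closes the right branch and gives
$\pf k\beta$ on the left. So the choice affects length only by a
constant factor, and size only polynomially.

In Segerberg's \emph{\VC-models}, each world $x\in U$ and each
proposition $S$ in a given algebra of subsets of $U$ determine a set
$R_S[x]$. The conditional $\nec\alpha\beta$ holds at $x$ iff $\beta$
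holds throughout $R_\alpha[x]$, where the subscript stands for the
proposition expressed by $\alpha$. The conditions are:
\begin{enumerate}
\item[(i)] $R_S[x]\subseteq S$ and $R_U[x]=\{x\}$.
\item[(ii)] If $R_S[x]\cap T\neq\emptyset$, then
  $R_T[x]\neq\emptyset$ and $R_{S\cap T}[x]=R_S[x]\cap T$.
\end{enumerate}
We use two results of \citet[Theorem~14 and its proof;
  Proposition~18]{Zach2018}. First, the rules are \emph{sound}: if a
map $f$ from indices to worlds of a \VC-model satisfies the premises of
a rule, it extends to the new index so as to satisfy the conclusions on
one of the branches. Second, they are \emph{complete}: a finite set of
formulas which holds at no world of any \VC-model has a closed
\VC-tableau. It will be convenient to work with finite ordered models.

\begin{defn}
  A \emph{pattern} is a finite set of points, each with a natural
  number as its \emph{rank}, in which exactly one point, the
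  \emph{center}, has rank~0. A \emph{subpattern} is a subset containing
  the center. Given a valuation on the points and a conditional-free
  $\alpha$, let $\rho(\alpha)$ be the least rank of a point satisfying
  $\alpha$, or $\infty$ if there is none. First-degree formulas are
  evaluated at the center, with
  \begin{equation}\label{truth}
    \nec\alpha\beta \text{ true}\quad\text{iff}\quad
    \rho(\alpha)=\infty \text{ or }
    \rho(\alpha)<\rho(\alpha\land\lnot\beta).
  \end{equation}
  An \emph{$L$-pattern} is one in which the axioms are true under all
  valuations. A \emph{law} is a first-degree formula true in all
  $L$-patterns under all valuations.
\end{defn}

Only the order of the ranks matters. Fix $m\geq1$ such that the
variables of any one axiom have at most $m$ combinations of truth
values.

\begin{prop}\label{patterns}
  \begin{enumerate}
  \item Subpatterns of $L$-patterns are $L$-patterns. If all
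    subpatterns of a pattern with at most $m$ points are $L$-patterns,
    so is the pattern itself.
  \item Every law is a theorem.
  \item The one-point pattern is an $L$-pattern.
  \end{enumerate}
\end{prop}

\begin{proof}
  (1) Extend a valuation on a subpattern by giving the missing points
  the values of the center. This does not change $\rho$. Conversely,
  given a valuation of the variables of an axiom, keep one point of
  least rank for each combination of values that occurs. Again $\rho$
  is unchanged.

  (2) This is the standard argument for non-iterative axioms
  \citep[cf.][]{Lewis1974}. Let $\sigma$ be a law and $x$ a world of a
  \VC-model. The variables of $\sigma$ partition $U$ into cells. For
  $t=0,1,\dots$, let $S_t$ be the union of the cells not yet ranked,
  and give rank $t$ to those that meet $R_{S_t}[x]$. Stop when
  $R_{S_t}[x]=\emptyset$. The ranked cells form a pattern with a
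  valuation. Let $\alpha$ be a truth function of the variables. By (i)
  and (ii), if $\rho(\alpha)=t<\infty$ then $R_\alpha[x]$ consists of
  the $\alpha$-worlds in $R_{S_t}[x]$, and if $\rho(\alpha)=\infty$ it
  is empty. So $x$ and the pattern agree on first-degree formulas in
  these variables.

  Every set of cells is defined by a truth function. Hence there are
  finitely many instances of the axioms, independent of $x$, whose
  truth at $x$ ensures that the pattern is an $L$-pattern. These
  instances entail $\sigma$ in all \VC-models. Now use completeness
  and ax.

  (3) Otherwise there are no $L$-patterns by (1), and $\bot$ is a
  theorem by~(2).
\end{proof}

By substitution and cut, any instance of a \emph{fixed} law can thus be
added to a branch, at any index on it, at a constant cost in length.

\begin{defn}
  An \emph{$L$-model} is a finite nonempty set $U$ with a valuation
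  and, for each $x\in U$, an $L$-pattern with center $x$ whose points
  lie in $U$. We let $R_S[x]$ be the set of points of least rank among
  those of this pattern that lie in $S$.
\end{defn}

Every $L$-model is a \VC-model in which ax and taut are sound. In it,
$\Box$ and $\Diamond$ quantify over the points of the pattern of a
world. From Section~\ref{wide} on, \emph{valid}, \emph{satisfiable},
\emph{equivalent}, and $\sat$ refer to worlds of $L$-models.

\begin{defn}
  $L$ has \emph{bounded ties} if there is a $b\geq1$ such that no
  $L$-pattern has $b+1$ points of the same rank. Otherwise it has
  \emph{unbounded ties}.
\end{defn}

\VC{} has unbounded ties. The \VCS-patterns are those in which all
ranks are distinct. If $L$ has unbounded ties, then by
Proposition~\ref{patterns} every pattern with ranks $0,1,\dots,1$ is
an $L$-pattern.

\section{Tableaux and Derivations for \CK{} and \VC}

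A \emph{derivation} in \CK{} is a sequence of formulas obtained from
tautologies and instances of $\nec p\top$ and of the two directions of
$\nec p{(q\land r)}\equiv(\nec pq\land\nec pr)$ by modus ponens and the
rules
\[
\frac{\phi\equiv\psi}{\nec\phi\theta\equiv\nec\psi\theta}\ \text{RCEA}
\qquad\qquad
\frac{\phi\equiv\psi}{\nec\theta\phi\equiv\nec\theta\psi}\ \text{RCEC}.
\]
An \emph{$L$-derivation} may also use instances of the axioms of $L$
and of Segerberg's six axioms for \VC{}
\citep[Table~2]{Zach2018}. All these axioms are laws.

Let $A_0=p$, $B_0=p\land p$, $A_{n+1}=\nec{A_n}\bot$, and
$B_{n+1}=\nec{B_n}\bot$. Then $A_n\equiv B_n$ follows from a tautology
by $n$ applications of RCEA. The translation of
\citet[Proposition~9]{Zach2018} gives it a \CK-proof of length
$O(2^n)$. No choice of cuts does better.

\begin{thm}\label{CK}
  For $n\geq1$, every \CK-proof of $A_n\equiv B_n$ contains at least
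  $2^{n-1}$ applications of ea, even if taut and cem are allowed.
\end{thm}

\begin{proof}
  For each $\epsilon=(\epsilon_2,\dots,\epsilon_n)\in\{0,1\}^{n-1}$ we
  define a model with worlds $x_0,\dots,x_n$ in which, as in Priest's
  semantics, accessibility is indexed by formulas. All variables are
  false everywhere. The set $R_\alpha[x_t]$ is $\{x_0\}$ if
  \begin{enumerate}
  \item $t=1$ and $\alpha$ is the formula $p$, or
  \item $t\geq2$ and $\alpha$ has truth value $\epsilon_t$ at $x_{t-1}$,
  \end{enumerate}
  and it is empty otherwise. This is a recursion on $t$. The formulas
  $A_1$ and $B_1$ differ in truth value at $x_1$, and by induction
  $A_t$ and $B_t$ differ at $x_t$. So $f(1)=x_n$ satisfies the
  assumption of the proof. All rules other than ea are sound in this
  model.

  We follow a path through the proof, extending $f$ so that it
  satisfies the path. An index introduced by $\lnot\Box$ is sent to
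  $x_0$. At an application of ea to $\pr ij\alpha$, we take the third
  branch if $f$ satisfies $\pr ij\beta$. If it does not, let
  $f(i)=x_t$, where $t\geq1$ since the premise is satisfied. If $t=1$,
  we stop. If $t\geq2$, then at $x_{t-1}$ the formula $\alpha$ has
  value $\epsilon_t$ and $\beta$ has the opposite value. We put
  $f(k)=x_{t-1}$ and take the first branch if $\epsilon_t=0$, the
  second if $\epsilon_t=1$.

  A satisfied path is not closed, so we stop at some application of
  ea. The path to it determines $f$ without reference to
  $\epsilon$. To reach an index sent to $x_1$, the path must have
  taken, for each $t=n,\dots,2$, the first or second branch of an
  application of ea with $f(i)=x_t$. The branch taken determines
  $\epsilon_t$. So different $\epsilon$ stop at different
  applications.
\end{proof}

In \VC{} this difficulty disappears, since $\Box$ can carry a lemma
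from one index to the next. The following uses Kraj\'\i\v cek's method
for making proofs tree-like; see \citet{Krajicek2019}, and
\citet{Jerabek2009} for a modal version.

\begin{prop}\label{simulation}
  If $\phi$ has an $L$-derivation with $s$ lines, it has an
  $L^+$-proof of length $O(s^2)$. The size of this proof is polynomial
  in that of the derivation, and taut is used only for the tautologies
  of the derivation.
\end{prop}

\begin{proof}
  From $\pf i{\Box\alpha}$ and $\pf i{\lnot\Box\beta}$ we can
  \emph{descend} to $\pf j\alpha$ and $\pf j{\lnot\beta}$ in constant
  length. Indeed, $\lnot\Box$ and R1 give $\pr ij{\lnot\beta}$ and
  $\pf j{\lnot\beta}$. Cut on $\pf j\alpha$. On the negative branch, R2
  gives $\pr ik{\lnot\alpha}$, and the $\Box$ rule gives $\pf k\bot$.

  Let the lines be $\phi_1,\dots,\phi_s$, and put $\Lambda_0=\top$ and
  $\Lambda_{t+1}=\Lambda_t\land\phi_{t+1}$. Cut successively on
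  $\pf1{\Box^{s-t}\Lambda_t}$ for $t=0,\dots,s$. The last positive
  branch closes since $\phi=\phi_s$. The first negative branch closes
  by repeated use of $\lnot\Box$ and R1. On each other negative branch
  we descend to $\pf j{\Box\Lambda_t}$ and
  $\pf j{\lnot\Lambda_{t+1}}$. The law $\Box p\lif p$ gives
  $\pf j{\Lambda_t}$, and so $\pf j{\lnot\phi_{t+1}}$. If $\phi_{t+1}$
  is a tautology or an axiom, or comes by modus ponens, the branch now
  closes in length $O(s)$. If it comes from $\chi$ by RCEA or RCEC,
  then $\Box\chi\lif\phi_{t+1}$ is an instance of one of two fixed
  laws. We get $\pf j{\lnot\Box\chi}$ and descend once more. The branch
  closes because $\chi$ is a conjunct of $\Lambda_t$.
\end{proof}

In particular, $A_n\equiv B_n$ has \VC-proofs of polynomial size.

\section{Systems with Unbounded Ties}\label{wide}

The remaining lower bounds rest on a refinement of soundness. A short
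proof consults the closeness of only a few propositions, so its
conclusion must hold even when closeness is assigned coherently only to
those. This is the idea of the fusion method in circuit complexity
\citep{Razborov1989,Karchmer1993}.

\begin{defn}
  Let $\Gamma$ be a finite set of formulas containing $\bot$. A
  \emph{ranking} of $\Gamma$ is a map
  $\kappa\colon\Gamma\to\{1,2,\dots\}\cup\{\infty\}$ such that:
  \begin{enumerate}
  \item $\kappa(\bot)=\infty$.
  \item If $\alpha,\beta,\gamma\in\Gamma$ and
    $\alpha\sat\beta\lor\gamma$, then
    $\kappa(\alpha)\geq\min(\kappa(\beta),\kappa(\gamma))$.
  \item If $\delta_1,\dots,\delta_t\in\Gamma$ have finite rank and no
    two are jointly satisfiable, the pattern with ranks
    $0,\kappa(\delta_1),\dots,\kappa(\delta_t)$ is an $L$-pattern.
  \end{enumerate}
  Put $\kappa=\infty$ outside $\Gamma$. A \emph{$\kappa$-valuation} is
  a map $h$ from all formulas to $\{0,1\}$ which respects the
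  propositional connectives and satisfies the following. If
  $h(\alpha)=1$, then $h(\nec\alpha\beta)=h(\beta)$. If $h(\alpha)=0$,
  then $h(\nec\alpha\beta)=1$ iff $\kappa(\alpha)=\infty$ or
  $\kappa(\alpha)<\kappa(\alpha\land\lnot\beta)$.
\end{defn}

Intuitively, $\kappa(\alpha)$ is the rank of the closest
$\alpha$-world other than the center. Within $\Gamma$,
$\alpha\sat\beta$ implies $\kappa(\alpha)\geq\kappa(\beta)$. So
equivalent formulas have the same rank, and unsatisfiable ones have
rank $\infty$. Every assignment to the variables extends to exactly one
$\kappa$-valuation. We note two consequences of the definition:
\begin{align}
 &h(\Box\alpha)=1 &&\text{if } h(\alpha)=1 \text{ and }
   \kappa(\lnot\alpha)=\infty;\label{box}\\
 &h(\Diamond\alpha)=1 &&\text{if } \kappa(\alpha)<\infty \text{ and }
   \alpha\land\lnot\bot\in\Gamma.\label{dia}
\end{align}

\begin{prop}\label{ranking}
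  Suppose $\phi$ has an $L^+$-proof of length $s$. There is a set
  $\Gamma_0$ of $O(s^2)$ formulas such that $h(\phi)=1$ for every
  ranking $\kappa$ of a finite $\Gamma\supseteq\Gamma_0$ and every
  $\kappa$-valuation $h$.
\end{prop}

\begin{proof}
  By a branch we mean here a path from the root to the end of a rule
  application, or the root alone. Call an index introduced by
  $\lnot\Box$ or R2 a \emph{child} of the index $i$ of that rule. This
  makes the indices on a branch a forest, whose roots are 1 and the
  indices introduced by ea. By inspection of the rules, every edge is a
  loop or leads from an index to one of its children. For each index
  $j$ on the branch, define recursively
  \[
  \tau_j=\bigwedge\{\psi\mid \pf j\psi\}\land
  \bigwedge\{\alpha\mid \pr ij\alpha\text{ for some }i\}\land
  \bigwedge\{\poss\alpha{\tau_k}\mid \pr jk\alpha,\ k\neq j\},
  \]
  where the conditions refer to occurrence on the branch. Then:
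  \begin{quote}
    ($\dagger$) A world $x$ satisfies $\tau_j$ iff it satisfies the
    labels of all edges into $j$, and some $f$ with $f(j)=x$ satisfies
    the part of the branch that involves only $j$ and its descendants.
  \end{quote}
  This follows by induction from the leaves of the forest. From right
  to left, use that members of $R_\alpha[x]$ satisfy $\alpha$. From
  left to right, send each child $k$ to a $\tau_k$-point of least rank
  in the pattern of $x$. For each edge $\pr jk\alpha$, this point is in
  $R_\alpha[x]$, since $\tau_k\sat\alpha$ and $\poss\alpha{\tau_k}$
  holds at $x$. Loops at $j$ are satisfied because $x$ satisfies their
  labels.

  Let $\Gamma_0$ contain $\bot$, the labels of all edges, the formulas
  $\tau_j$ for all branches, and $\alpha$ and $\alpha\land\lnot\beta$
  for every application of $\Box$ or $\lnot\Box$. For each instance
  $\sigma(\vec\psi)$ of an axiom introduced by ax, we also include the
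  \emph{cells} $\bigwedge_t\pm\psi_t$, one disjunction for each set of
  cells, and the instances of $\alpha$ and $\alpha\land\lnot\beta$ for
  each conditional $\nec\alpha\beta$ in $\sigma$. These are $O(s^2)$
  formulas. Fix $\Gamma$, $\kappa$, and $h$.

  First, $h(\sigma(\vec\psi))=1$ for each of these instances. Form a
  pattern with a center carrying the values $h(\vec\psi)$ and, for each
  cell $\delta$ of finite rank, a point of rank $\kappa(\delta)$
  carrying the values that $\delta$ describes. It is an $L$-pattern by
  clause~3. By clauses 1 and~2, the rank of a disjunction of cells is
  the minimum of their ranks. Hence $h$ evaluates the instance of each
  conditional of $\sigma$ as \eqref{truth} does in this pattern, and
  $\sigma$ is true there.

  Now suppose $h(\phi)=0$. We follow a branch, together with a set $Z$
  of its indices, maintaining these conditions:
  \begin{enumerate}
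  \item[(a)] If $i\in Z$ and $\pf i\psi$ occurs, then $h(\psi)=1$.
  \item[(b)] If $\pr ij\alpha$ occurs, then $j\in Z$ iff $i\in Z$ and
    $h(\alpha)=1$.
  \item[(c)] If $\pr ij\alpha$ occurs, $i\in Z$, and $j\notin Z$, then
    $\kappa(\tau_j)=\kappa(\alpha)<\infty$.
  \item[(d)] If $j\notin Z$ is a root of the forest, then $\tau_j$ is
    satisfiable.
  \end{enumerate}
  They hold initially with $Z=\{1\}$. Call $j\notin Z$ \emph{topmost}
  if it is a root or its parent is in $Z$. Then $\tau_j$ is satisfiable
  by (c) or (d), and all descendants of $j$ are outside $Z$ by
  (b). Every index outside $Z$ is topmost or descends from a topmost
  index. So by (a) and ($\dagger$) the branch is open. We reach a
  contradiction by showing that the conditions can be maintained
  through every rule application. New indices stay outside $Z$ unless
  we say otherwise. Note that when $\tau_j$ changes to $\tau_j'$, the
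  latter still entails the labels of the old edges into $j$. So (c) is
  preserved for these edges provided
  $\kappa(\tau_j')\leq\kappa(\tau_j)$.

  Suppose the rule is ea. If $\alpha$ and $\beta$ are not equivalent,
  take one of the first two branches on which $\tau_k$ is
  satisfiable. If they are equivalent but $h(\alpha)\neq h(\beta)$,
  take that one of the first two branches whose formulas $h$ makes
  true, and put $k$ into $Z$. Otherwise take the third branch. There
  $h(\beta)=h(\alpha)$, $\kappa(\beta)=\kappa(\alpha)$, and every
  $\tau$ changes to an equivalent formula.

  Suppose the rule is not ea, and its index $i$ is outside $Z$. Let $l$
  be the topmost index at or above $i$. The rule involves only $l$ and
  its descendants. It yields at most two branches, on which $\tau_l$
  becomes $\tau'$ and $\tau''$, say. By soundness and ($\dagger$),
  $\tau_l\sat\tau'\lor\tau''$. If $l$ is a root, choose a satisfiable
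  one of these. Otherwise use clause~2 to choose one of rank at most
  $\kappa(\tau_l)$.

  Finally, suppose $i\in Z$. For the propositional rules, cut, taut,
  and ax, we follow $h$. The other cases are as follows.
  \begin{enumerate}
  \item[$\Box$.] If $j\in Z$, then $h(\alpha)=1$ and so
    $h(\beta)=1$. Otherwise $h(\alpha)=0$, and
    $\kappa(\tau_j)=\kappa(\alpha)<\kappa(\alpha\land\lnot\beta)$. Since
    $\tau_j\sat\tau_j'\lor(\alpha\land\lnot\beta)$, we get
    $\kappa(\tau_j')\leq\kappa(\tau_j)$.
  \item[$\lnot\Box$.] If $h(\alpha)=1$, then $h(\lnot\beta)=1$, and we
    put $j$ into $Z$. Otherwise
    $\kappa(\alpha\land\lnot\beta)=\kappa(\alpha)<\infty$, and $\tau_j$
    is equivalent to $\alpha\land\lnot\beta$.
  \item[R1.] If $j\in Z$, then $h(\alpha)=1$. Otherwise $\tau_j'$ is
    equivalent to $\tau_j$.
  \item[R2.] If $h(\beta)=1$, put $k$ into $Z$. Otherwise $j\notin Z$
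    by (a), and
    $\kappa(\tau_k)=\kappa(\beta)\leq\kappa(\tau_j)<\infty$.
  \item[R3.] By (b), $j\in Z$, which contradicts (a). So this case does
    not arise.
  \item[R4.] We have $h(\top)=1$.
  \item[R5.] If $j\in Z$, then $h(\alpha\land\beta)=1$. Otherwise
    $h(\alpha\land\beta)=0$ and
    $\tau_j\sat\alpha\land\beta\sat\alpha$. So $\tau_j'$ is equivalent
    to $\tau_j$, and
    $\kappa(\tau_j)=\kappa(\alpha\land\beta)=\kappa(\alpha)$.
  \item[R6.] If $h(\alpha)=1$, then $j\in Z$, so $h(\beta)=1$ and
    $k\in Z$, as required. Otherwise $j,k\notin Z$. As for R5,
    $\kappa(\alpha)=\kappa(\alpha\land\beta)$, and this equals
    $\kappa(\tau_k)$ by (c). Since $\tau_k\sat\alpha\land\beta$, the
    formula $\tau_k'$ is equivalent to $\tau_k$.\qedhere
  \end{enumerate}
\end{proof}

Let $c=\lfloor\sqrt n\rfloor$, and let the variables $p_e$ describe a
graph on $n$ vertices, where $e=uv$ ranges over unordered pairs. With
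$a,a'\leq c+1$ and $d\leq c$, put
\begin{align*}
\Cl(\vec p,\vec q)&=\bigwedge_a\bigvee_u q_{au}\land
 \bigwedge_{a\neq a',\,u}\lnot(q_{au}\land q_{a'u})\land
 \bigwedge_{a\neq a',\,u\neq v}((q_{au}\land q_{a'v})\lif p_{uv}),\\
\Col(\vec p,\vec r)&=\bigwedge_u\bigvee_d r_{ud}\land
 \bigwedge_{d,\,u\neq v}\lnot(r_{ud}\land r_{vd}\land p_{uv}).
\end{align*}
These say that $\vec q$ gives a clique of size $c+1$, and that $\vec r$
gives a $c$-coloring. Following Hrube\v s, let
\[
H_n=\lnot(\Cl(\Box\vec p,\vec q)\land\Diamond\Col(\vec p,\vec r)).
\]
The graph at any point of a pattern includes the graph of those $e$ for
which $\Box p_e$ is true. So $H_n$ is true in all patterns, and is a
theorem of \VC. We use the following result of \citet{Alon1987}: a
monotone circuit which accepts all graphs on $n$ vertices with a
$(c+1)$-clique and rejects all $c$-colorable ones has size
$2^{\Omega(n^{1/4})}$.

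\begin{thm}\label{lower}
  If $L$ has unbounded ties, every $L^+$-proof of $H_n$ has length
  $2^{\Omega(n^{1/4})}$.
\end{thm}

\begin{proof}
  Given a proof of length $s$, let $\Gamma$ consist of $\Gamma_0$,
  $\Col$, $\Col\land\lnot\bot$, and all $\lnot p_e$. For a graph $G$,
  let $N(G)$ be the least subset of $\Gamma$ which contains $\bot$ and
  all $\lnot p_e$ with $e\in G$, and which contains $\alpha\in\Gamma$
  whenever it contains $\beta$ and $\gamma$ with
  $\alpha\sat\beta\lor\gamma$.

  Suppose $G$ has a $(c+1)$-clique. Let $\kappa$ be $\infty$ on $N(G)$
  and 1 on the rest of $\Gamma$. This is a ranking, where clause~3
  holds because ties are unbounded. Take a $\kappa$-valuation $h$ in
  which $\vec p$ describes $G$ and $\vec q$ the clique. By \eqref{box},
  $h(\Box p_e)=1$ for $e\in G$, so $h(\Cl(\Box\vec p,\vec q))=1$. By
  Proposition~\ref{ranking}, $h(\Diamond\Col)=0$. By \eqref{dia},
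  $\Col\in N(G)$.

  Suppose $G$ is $c$-colorable. Take the one-world $L$-model in which
  $\vec p$ describes $G$ and $\vec r$ a coloring. It satisfies $\Col$,
  and by induction it falsifies every member of $N(G)$. So
  $\Col\notin N(G)$.

  The set $N(G)$ is reached in $|\Gamma|$ rounds of closure. A formula
  is present after a round iff it was present before, or both members
  of one of at most $|\Gamma|^2$ pairs were, and these pairs do not
  depend on $G$. So a monotone circuit of size $O(|\Gamma|^4)$ decides
  whether $\Col\in N(G)$. Since $|\Gamma|=O(s^2+n^2)$, the bound
  follows.
\end{proof}

\section{Systems with Bounded Ties}

In this section, no $L$-pattern has $b+1$ points of the same
rank. Then a bounded number of additional conjuncts suffices to make
the closest worlds for an antecedent agree on any given list of
formulas, and a conditional with that antecedent behaves like a name
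for a world.

\begin{thm}\label{easy}
  If $L$ has bounded ties, $H_n$ has $L$-proofs of size $n^{O(1)}$.
\end{thm}

\begin{proof}
  Write $D(\gamma,\psi)$ for
  $\nec\gamma\psi\lor\nec\gamma{\lnot\psi}$. All formulas below have
  index~1. From the assumption we get $\Cl(\Box\vec p,\vec q)$ and
  $\Diamond\gamma_0$, where $\gamma_0=\Col$. Given $\Diamond\gamma_t$,
  cut successively on $D(\gamma_t,\psi)$ for the subformulas $\psi$ of
  $\Col$. On a negative branch, put $\psi_t=\psi$ and
  $\gamma_{t+1}=\gamma_t\land\psi_t$, obtain $\Diamond\gamma_{t+1}$
  from the law $\lnot D(p,q)\lif\Diamond(p\land q)$, and start again.

  A branch that reaches $\gamma_b$ can be closed, since
  $\bigvee_{t<b}D(\gamma_t,\psi_t)$ is an instance of a fixed law. For
  if this disjunction failed in a pattern, with variables in place of
  $\gamma_0$ and the $\psi_t$, then the $b+1$ incompatible formulas
  $\gamma_t\land\lnot\psi_t$ ($t<b$) and $\gamma_b$ would all have the
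  same finite rank.

  There remain $n^{O(1)}$ branches. Each contains $\Diamond\gamma$ and
  all $D(\gamma,\psi)$, for some $\gamma=\gamma_t$ with $t<b$. From
  these, fixed laws give
  $\nec\gamma{\lnot\psi}\equiv\lnot\nec\gamma\psi$ and
  $\nec\gamma{(\psi\circ\psi')}\equiv
  (\nec\gamma\psi\circ\nec\gamma{\psi'})$, where $\circ$ is $\land$ or
  $\lor$, for all compound subformulas of $\Col$. The formulas
  $\nec\gamma\Col$ and $\Box p_e\lif\nec\gamma{p_e}$ are also instances
  of fixed laws. Propositional reasoning of polynomial size now gives
  $\Col(\nec\gamma{\vec p},\nec\gamma{\vec r})$ and
  $\Cl(\nec\gamma{\vec p},\vec q)$.

  The classical tautology $\lnot(\Cl\land\Col)$ has polynomial-size
  tree-like sequent proofs with cut, by reduction to the pigeonhole
  principle (\citealp{Buss1987}; see \citealp[Theorem~2]{Tabatabai2026},
  for this form). Read as tableaux, their substitution instances close
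  the remaining branches.
\end{proof}

\VC{} and \VCS{} have the same theorems in the language of $\Box$,
$\Diamond$, and the propositional connectives, namely those of the
modal logic \textbf{T} \citep[\S6.3]{Lewis1973}. Theorems \ref{lower}
and~\ref{easy} give a speed-up within this language.

\begin{cor}
  The formulas $H_n$ have \VCS-proofs of polynomial size, but all their
  \VC-proofs have length $2^{\Omega(n^{1/4})}$.
\end{cor}

We turn to arbitrary theorems. Let $\Sigma$ be the set of subformulas
of a formula $\phi$, and $\Sigma_d$ the set of those of depth at
most~$d$.

\begin{defn}
  An assignment of truth values to a set of formulas is \emph{realized}
  if it agrees with some world of some $L$-model. It is \emph{locally
  realized} if its restriction to any set of at most three formulas is
  realized. A \emph{description} of $\Sigma_d$ is a finite set
  $\Delta\supseteq\Sigma_d$ of truth functions of members of $\Sigma_d$
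  such that every locally realized assignment to $\Delta$ has a
  realized restriction to $\Sigma_d$.
\end{defn}

A \emph{cube} over $\Delta$ is a conjunction of \emph{literals}
$\delta$ or $\lnot\delta$ with $\delta\in\Delta$. The empty cube is
$\top$.

\begin{prop}\label{step}
  There is a law $\theta$, depending only on $L$, with the following
  property. If $\Delta$ is a description of $\Sigma_d$, then every
  valid truth function $\chi$ of members of $\Sigma_{d+1}$ is a
  tautological consequence of
  \begin{enumerate}
  \item the results of substituting members of $\Delta$ for the
    variables of $\theta$, and
  \item the formulas $\nec\nu\bot$, where $\nu$ is an unsatisfiable
    cube over $\Delta$ with at most three literals.
  \end{enumerate}
\end{prop}

\begin{proof}
  Put $u=b+m+2$ and $w=(m+2)u$. We consider only cubes with at most $u$
  literals. Write $\lambda\preceq\mu$ for
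  $\nec{\lambda\lor\mu}\bot\lor\poss{\lambda\lor\mu}\lambda$. In a
  pattern this says that $\rho(\lambda)\leq\rho(\mu)$. Take $w$
  variables, and consider the finite list consisting of these
  variables, the conditionals $\nec pq$ between them, and the formulas
  $\Diamond\lambda$ and $\lambda\preceq\mu$ for cubes over them. Let
  $\theta$ be a truth function of this list which says that its truth
  values are those in some $L$-pattern under some valuation. Then
  $\theta$ is a law.

  Let $h$ be a valuation of all formulas that respects the
  propositional connectives and makes the formulas in 1 and 2 true. For
  any $w$ or fewer members of $\Delta$, treated as variables, there is
  then an $L$-pattern with a valuation that agrees with $h$ on the
  listed formulas. Call it a \emph{local pattern}. Any three cubes over
  $\Delta$ have a common local pattern, so $h$ makes $\preceq$ a total
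  preorder on cubes. Its least class consists of the cubes true under
  $h$. The cubes with $h(\Diamond\lambda)=0$, if any, form its greatest
  class. Give these the rank $\rho(\lambda)=\infty$, and number the
  other classes $0,1,\dots$. Every local pattern orders its cubes as
  $\rho$ does, and agrees with $\rho$ on which have rank 0 or
  $\infty$. We combine the local patterns into a single one.

  \emph{The points.} Let $\lambda$ be a cube of finite rank with at
  most two literals. Starting with $\mu=\lambda$, replace $\mu$ by
  $\mu\land\delta$ as long as there is a $\delta\in\Delta$ with
  $\rho(\mu\land\delta)=\rho(\mu\land\lnot\delta)=\rho(\mu)$. If this
  happened $b$ times, a local pattern would have $b+1$ incompatible
  cubes of the same finite rank, which is impossible. So we stop at a
  $\mu$ with at most $b+1$ literals and $\rho(\mu)=\rho(\lambda)$. For
  each $\delta$, exactly one of $\mu\land\delta$ and
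  $\mu\land\lnot\delta$ now has rank $\rho(\mu)$. Let $y_\lambda$ be
  the assignment to $\Delta$ that makes the corresponding literals
  true. It makes $\lambda$ true. Moreover, for cubes $\nu$ with at most
  $m+2$ literals,
  \begin{equation}\label{key}
    \text{if $y_\lambda$ makes $\nu$ true, then }
    \rho(\nu)\leq\rho(\lambda).
  \end{equation}
  For in a local pattern for $\mu$ and $\nu$, a $\mu$-point of least
  rank must satisfy each literal of $\nu$.

  \emph{The pattern.} Let $W$ be the set of these assignments, and give
  $y_\lambda$ the rank $\rho(\lambda)$. By \eqref{key} this is well
  defined, and for every cube $\lambda$ with at most two literals the
  least rank of a member of $W$ making $\lambda$ true is
  $\rho(\lambda)$. The point $y_\top$ has rank~0. By \eqref{key}, any
  point of rank 0 agrees with $h$ on $\Delta$. So $W$ is a pattern.

  Take a subpattern with distinct points
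  $y_{\lambda_1},\dots,y_{\lambda_t}$, where $t\leq m$. Add to each
  $\lambda_a$ at most $m-1$ literals true under $y_{\lambda_a}$, so
  that any two of the resulting cubes $\nu_a$ contain opposite
  literals. Then $\rho(\nu_a)\geq\rho(\lambda_a)$, and equality holds
  by \eqref{key}. The $\nu_a$ involve at most $m(m+1)\leq w$ members of
  $\Delta$. In a local pattern for them, choose a $\nu_a$-point of
  least rank for each $a$. These points are distinct, include the
  center, and are ordered like the $y_{\lambda_a}$. By both parts of
  Proposition~\ref{patterns}(1), $W$ is an $L$-pattern.

  \emph{The model.} Each $y\in W$ is locally realized. Otherwise it
  would make true an unsatisfiable cube $\nu$ with at most three
  literals. This has rank $\infty$ since $h(\nec\nu\bot)=1$, contrary
  to \eqref{key}. So for each $y$ other than the center we can choose a
  world $x_y$ of an $L$-model that agrees with $y$ on $\Sigma_d$. Take
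  the disjoint union of these models and add a world $x$ whose
  variables are evaluated by $h$. Give $x$ the pattern $W$, with itself
  as center and $x_y$ in place of $y$. This is an $L$-model.

  By induction on formulas, $x$ agrees with $h$ on $\Sigma_{d+1}$. For
  if $\nec\alpha\beta\in\Sigma_{d+1}$, then
  $\alpha,\beta\in\Sigma_d$, and these have the values prescribed by
  $W$ at every point of the pattern of $x$. So the ranks of $\alpha$
  and $\alpha\land\lnot\beta$ there are given by $\rho$. A local
  pattern for $\alpha$ and $\beta$ shows that $h(\nec\alpha\beta)$ is
  determined from these ranks by \eqref{truth}. As $\chi$ is true at
  $x$, we have $h(\chi)=1$.
\end{proof}

\begin{prop}\label{upper}
  Suppose $\phi$ is valid and has depth $l$, and each $\Sigma_d$ with
  $d<l$ has a description with at most $N\geq2$ members. Then $\phi$
  has an $L^+$-proof of length $(l+1)N^{O(1)}$.
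\end{prop}

\begin{proof}
  We show by induction on $d\leq l$ that $\pf i{\lnot\chi}$ can be
  closed in length $(d+1)N^{O(1)}$ whenever $\chi$ is a valid truth
  function of members of $\Sigma_d$. For $d=0$, the one-world models
  show that $\chi$ is a tautology.

  For $d+1$, let $\Lambda$ be the conjunction of the negations of the
  cubes $\nu$ in Proposition~\ref{step}(2). It is a valid truth
  function of members of $\Sigma_d$. Cut on $\pf i{\Box\Lambda}$. On
  the negative branch, $\lnot\Box$ and R1 give $\pf j{\lnot\Lambda}$,
  and the induction hypothesis applies. On the positive branch, cut
  successively on all $\pf i{\nec\nu\bot}$. From
  $\pf i{\lnot\nec\nu\bot}$ we get $\pr ij\nu$ and $\pf j\nu$, then
  $\pf j{\lnot\Lambda}$ by taut, $\pr ik{\lnot\Lambda}$ by R2, and
  $\pf k\bot$ by the $\Box$ rule. On the remaining branch, add the at
  most $N^w$ instances of $\theta$ and infer $\pf i\chi$ by taut. We
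  have used the induction hypothesis once, and $N^{O(1)}$ further
  nodes.
\end{proof}

\begin{cor}\label{flat}
  If $L$ has bounded ties, its first-degree theorems have
  $L^+$-proofs of polynomial size.
\end{cor}

\begin{proof}
  A locally realized assignment to $\Sigma_0$ respects the connectives,
  and so is realized in a one-world model. Thus $\Sigma_0$ is a
  description of itself. With this description, all formulas in the
  proof just given have polynomial size.
\end{proof}

For nested conditionals we need further descriptions. Say that a 3-CNF
$C(\vec y,\vec z)$ \emph{defines} the set of assignments to $\vec y$
that extend to assignments satisfying $C$. A problem is in $\NPpoly$
iff its positive instances of each length are defined by a 3-CNF of
polynomial size.

\begin{prop}\label{descriptions}
  If the set of realized assignments to $\Sigma_d$ is defined by a
  3-CNF with $N$ variables, then $\Sigma_d$ has a description with at
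  most $N$ members.
\end{prop}

\begin{proof}
  Choose a satisfying extension of each realized assignment. For each
  extra variable $z$, let $\eta_z$ be a truth function of the members
  of $\Sigma_d$ which gives the chosen value of $z$ on every realized
  assignment. Let $\Delta$ consist of $\Sigma_d$ and the
  $\eta_z$. Substituting these formulas makes every clause valid. So a
  locally realized assignment to $\Delta$ satisfies every clause, and
  its restriction to $\Sigma_d$ is realized.
\end{proof}

Every set of assignments is defined by some 3-CNF. Hence, when ties are
bounded, every valid formula is a theorem. The size of the 3-CNF is
controlled by the next proposition, which is proved by the usual
shallow model argument \citep{Friedman1994,Schroder2008}.

\begin{prop}\label{complexity}
  The problem whether a given assignment to $\Sigma_d$ is realized,
  with $\phi$ and $d$ part of the input, is in $\PSPACE$. If there is
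  no $L$-pattern with three points, it is in $\NP$.
\end{prop}

\begin{proof}
  An assignment to $\Sigma_0$ is realized iff it respects the
  connectives. An assignment $y$ to $\Sigma_{d+1}$ is realized iff it
  respects the connectives and obeys \eqref{truth} in some $L$-pattern
  with at most $2|\Sigma|+1$ points, whose center carries $y$ and whose
  other points carry realized assignments to $\Sigma_d$. From left to
  right, keep the center and, for each $\nec\alpha\beta\in\Sigma_{d+1}$,
  an $\alpha$-point and an $\alpha\land\lnot\beta$-point of least rank,
  where these exist. From right to left, add a new world to a disjoint
  union as above. By Proposition~\ref{patterns}(1), $L$-patterns can be
  recognized in polynomial time. The recursion has depth at most
  $|\Sigma|$, so it runs in polynomial space. If patterns have at most
  two points, it does not branch, and runs in nondeterministic
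  polynomial time.
\end{proof}

\section{The Classification}

So if ties are bounded and $\PSPACE\subseteq\NPpoly$, there are short
tableaux. The converse does not follow by guessing a proof, since a
short tableau may contain very large formulas and uses taut. We use
rankings instead.

\begin{thm}\label{converse}
  Suppose $L$ has bounded ties and there is an $L$-pattern with three
  points. If $L$ has short tableaux, then $\PSPACE\subseteq\NPpoly$.
\end{thm}

\begin{proof}
  We may take the ranks of the three-point pattern to be $0,1,e$ with
  $e\in\{1,2\}$. Let $X\in\PSPACE$. By \citet{Stockmeyer1973}, the
  members of $X$ of length $n$ are the values of $\vec z$ that satisfy
  a formula $Q_1q_1\dots Q_lq_l\,\psi(\vec z,\vec q)$ of size
  $n^{O(1)}$, where $\psi$ is propositional. We encode it in the manner
  of \citet{Ladner1977}. Let $K_t$ be the conjunction of
  $\Box p\lor\Box\lnot p$ for $p$ among $\vec z,q_1,\dots,q_t$. With
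  new variables $r_t$, put $F_l=\psi$ and
  \[
  F_{t-1}=\begin{cases}
  K_{t-1}\land\Diamond F_t &\text{if }Q_t=\exists,\\
  K_{t-1}\land\Diamond(r_t\land q_t)\land\Diamond(r_t\land\lnot q_t)
   \land\Box(r_t\lif F_t)&\text{if }Q_t=\forall.
  \end{cases}
  \]
  The formula $A=F_0$ has polynomial size, and it is true at some world
  where $\vec z$ has the values $\vec a$ iff $\vec a\in X$. Indeed,
  where $K_t$ holds, all points of the pattern agree with the center on
  $\vec z,q_1,\dots,q_t$. By downward induction, $F_t$ therefore
  implies $Q_{t+1}q_{t+1}\dots Q_lq_l\,\psi$ for the values at that
  world. Conversely, if $\vec a\in X$, take the tree of a winning
  strategy for $\exists$. Give each node the values $\vec a$ and those
  chosen so far, and make $r_t$ true just on level $t$. Each node has
  at most two children, so with them it can be given a subpattern of
  $0,1,e$. Then $F_t$ holds on level $t$.

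  Construct $B$ in the same way for the complement of $X$. Then
  \[
  \phi=\lnot(\Diamond A\land\Diamond B\land K_0)
  \]
  is valid, and so has an $L^+$-proof of length $n^{O(1)}$. Let
  $\Gamma$ consist of the set $\Gamma_0$ of Proposition~\ref{ranking},
  together with $A$, $B$, $A\land\lnot\bot$, $B\land\lnot\bot$, and all
  $z_i$, $\lnot z_i$, $\lnot\lnot z_i$. We claim that $\vec a\in X$ iff
  some locally realized assignment $y$ to $\Gamma$ has $y(A)=1$ and
  $y(\vec z)=\vec a$. This suffices, since being locally realized is
  expressed by a 3-CNF with $O(|\Gamma|^3)=n^{O(1)}$ clauses.

  If $\vec a\in X$, a suitable world provides $y$. Conversely, suppose
  that $y$ is given but $\vec a\notin X$. Then there is a realized
  assignment $y'$ to $\Gamma$ with $y'(B)=1$ and
  $y'(\vec z)=\vec a$. Put
  \[
  \kappa(\alpha)=\begin{cases}
  1&\text{if }y(\alpha)=1,\\
  e&\text{if }y(\alpha)=0\text{ and }y'(\alpha)=1,\\
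  \infty&\text{otherwise.}
  \end{cases}
  \]
  Both assignments are locally realized. So each falsifies $\bot$, and
  if $\alpha\sat\beta\lor\gamma$, each makes $\beta$ or $\gamma$ true
  whenever it makes $\alpha$ true. Each also makes true at most one of
  any pairwise incompatible formulas, so the patterns in clause~3 are
  subpatterns of $0,1,e$. Hence $\kappa$ is a ranking. Take a
  $\kappa$-valuation with $h(\vec z)=\vec a$. By \eqref{box},
  $h(K_0)=1$, and by \eqref{dia}, $h(\Diamond A)=h(\Diamond B)=1$. So
  $h(\phi)=0$, contrary to Proposition~\ref{ranking}.
\end{proof}

\begin{thm}\label{main}
  Let $L$ be a consistent extension of \VC{} by finitely many
  first-degree axioms.
  \begin{enumerate}
  \item If $L$ has unbounded ties, it does not have short tableaux: the
    theorems $H_n$, of size $n^{O(1)}$, require length
    $2^{\Omega(n^{1/4})}$.
  \item If $L$ has bounded ties and some $L$-pattern has three points,
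    then $L$ has short tableaux iff $\PSPACE\subseteq\NPpoly$.
  \item If no $L$-pattern has three points, $L$ has short tableaux.
  \end{enumerate}
  In particular, (1) applies to \VC{} and (2) to \VCS.
\end{thm}

\begin{proof}
  Part (1) is Theorem~\ref{lower}, and ``only if'' in (2) is
  Theorem~\ref{converse}. For ``if'' in (2), and for (3), ties are
  bounded and the problem of Proposition~\ref{complexity} is in
  $\NPpoly$. Fixing $\phi$ and $d$ in its input gives a 3-CNF, of size
  polynomial in that of $\phi$, which defines the realized assignments
  to $\Sigma_d$. Theorems are valid, so Propositions
  \ref{descriptions} and~\ref{upper} apply.
\end{proof}

Case (3) comprises just two logics. In one, patterns have a single
point and the conditional is material. In the other, they have at most
two points.

\begin{cor}
  Theorem~\ref{main} also holds for the number of lines in
  $L$-derivations in place of the length of $L^+$-proofs.
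\end{cor}

\begin{proof}
  The lower bounds transfer by Proposition~\ref{simulation}. For the
  upper bounds, the axiomatic system for \VC{} is complete for
  \VC-models \citep{Segerberg1989}. So the proof of
  Proposition~\ref{patterns}(2) shows that $\theta$ is derivable. Now
  repeat the induction of Proposition~\ref{upper}. Having derived
  $\Lambda$, we get each $\nu\equiv\bot$ propositionally, and then
  $\nec\nu\bot$ by RCEC and Segerberg's axiom $\nec\nu\nu$. One
  tautology and $N^{O(1)}$ uses of modus ponens lead from these
  formulas and the instances of $\theta$ to $\chi$.
\end{proof}

\section{Conclusion}

Zach's three calculi with cut are limited in different ways. The
calculus for \CK{} falls exponentially behind the axiomatic system that
it translates. The calculus for \VC{} keeps up with its axiomatic
system, but both need exponentially long proofs, and finitely many
additional first-degree axioms remove the lower bound for $H_n$ just in
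case they bound ties. For \VCS, a superpolynomial lower bound that
treats propositional reasoning as a single step holds iff
$\PSPACE\not\subseteq\NPpoly$, and by Corollary~\ref{flat} it cannot
come from first-degree theorems.

The general upper bounds of Theorem~\ref{main} concern length in the
presence of taut, and the formulas $\eta_z$ that they use may be
exponentially large. We have not characterized when \VCS{} has proofs
of polynomial size, or of polynomial length without taut. The
restriction to first-degree axioms is also used essentially, since it
lets us choose the pattern of each world independently. Whether there
is a similar classification for nested axioms, such as Lewis's
uniformity, remains open.

\end{document}
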